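# Lower Bounds for the Path Flow Projection Algorithm with Arbitrary Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnanti and Perakis showed that strong-f-monotonicity passes from link costs to path costs, with a constant that deteriorates with the number $N$ of paths. We ask whether better step lengths can avoid the resulting slowdown of the path flow projection algorithm. We study Euclidean projection on the full path set, with one step length for all origin-destination pairs, from a starting flow that we specify. We construct networks with $O(r^5)$ links and separable, strongly monotone costs on which every sequence of step lengths needs more than $2^r$ iterations to reach a fixed accuracy, even if the iterates are averaged afterwards. On these networks, averaging inside the iteration with a long step needs polynomially many iterations. We also construct asymmetric, strongly-f-monotone costs, with exponentially large demands, for which the error after $k$ iterations is at least $e^{-4k/N}$ for every sequence of step lengths. For the unaveraged algorithm, the linear dependence on $N$ is therefore sharp.

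## 1 Introduction

A traffic equilibrium can be computed in the space of link flows or in the space of path flows. Bertsekas and Gafni [5] analyzed projection algorithms in the second space, where the feasible set is a product of simplices. Variants of these algorithms are widely used [10].

Magnanti and Perakis [12, Proposition 7] proved that if the link costs are strongly-f-monotone with constant $a$, then so are the path costs, with constant $a/(nN)$. Here $n$ is the number of links and $N$ is the number of paths. Their averaging theorems therefore apply to the path flow projection algorithm with step lengths $\rho\le 2a/(nN)$. Since $N$ can be exponential in $n$, these steps can be extremely short. This paper asks whether any other choice of steps does better.

There are reasons to hope so. Occasional long steps accelerate gradient descent [2] and projected gradient descent [6]. For an unconstrained convex quadratic whose Hessian has rank $n$, the reciprocals of the nonzero eigenvalues form a sequence of at most $n$ steps that solves the problem exactly, however badly it is scaled.

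The classical lower bounds do not settle the question. Akaike's zigzagging analysis [1] concerns exact line search only. The polynomial lower bounds of Nemirovski and Yudin [14] cover all step rules, but they need at least as many effective dimensions as iterations. Path costs depend on only $n$ link flows.

Our bounds hold on a fixed problem for *every* sequence of step lengths, including sequences computed with full knowledge of the problem and its solution. We know of no earlier bound of this kind that is superpolynomial in the size of the network. There are two main results.

* For separable, strongly monotone costs with polynomially bounded data, the algorithm can need $2^{\Omega(n^{1/5})}$ iterations to reach a fixed accuracy (Theorem 2).
* For asymmetric, strongly-f-monotone costs and exponentially large demands, it can need $\Omega(N\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$, with $N=2^{\Omega(n)}$ (Theorem 3).

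In both cases the link flow projection algorithm needs only polynomially many iterations. Both bounds concern Euclidean projection on all paths, a common step length for all origin-destination pairs, and a specified starting flow.

Theorem 2 also separates the two kinds of averaging compared in [12]. Baillon [3] and Bruck [7] run the iteration first and average its iterates afterwards. On our networks this fails for all weights and all step lengths. Magnanti and Perakis apply the algorithmic map to the current average. This succeeds in polynomially many iterations, provided that $\rho$ is far outside the range that their analysis permits.

The idea of forcing an algorithm to repeat a smaller copy of its task goes back to Klee and Minty [11]. Networks of threshold elements with geometrically decreasing weights appear in lower bounds for local search, such as [13]. The difficulty here is that the objective is convex and well conditioned in the link flows, and that a step can have any real length.

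Section 2 describes the algorithms. Sections 3 and 4 prove the two lower bounds, and Section 5 lists open questions. We first fix notation.

Each origin-destination (O-D) pair $w$ has a demand $d_w>0$, and $\bar d=\sum_w d_w$. The set $K$ consists of the nonnegative path flows $F$ that meet the demands. A path flow induces link flows $f$, link costs $c(f)$ and path costs $C(F)$. All unmarked norms are Euclidean.

**Definition 1.** *The link costs are strongly-f-monotone (cocoercive) with constant $a>0$ if*
$$[c(f)-c(f')]^t[f-f']\ge a\|c(f)-c(f')\|^2$$
*for all feasible $f,f'$.*

**Definition 2.** *The costs are separable if each $c_e$ is a nondecreasing function of $f_e$ alone. The equilibria then minimize the convex function $B(F)=\sum_e\int_0^{f_e}c_e$ of Beckmann et al. [4]. We write $\operatorname{gap}(F)=B(F)-\min_K B$.*

## 2 Averaging schemes for computing path flows

Let $T_\rho(F)=Pr_K(F-\rho C(F))$, where $Pr_K$ is Euclidean projection.

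**The Path Flow Projection Algorithm**

STEP 0: Choose $F_0\in K$.

STEP $k+1$: Choose any $\rho_k>0$ and set $F_{k+1}=T_{\rho_k}(F_k)$.

The *averaging scheme* of [12] fixes $\rho$ and sets
$$F_k=(1-\theta_k)F_{k-1}+\theta_kT_\rho(F_{k-1}),\qquad 0<\theta_k<1. \tag{1}$$
The *link flow projection algorithm* is $f\mapsto Pr(f-\rho c(f))$, with projection on the feasible link flows.

In our networks, the paths of each O-D pair are divided into classes, called *routes*, and a remaining set of *idle* paths. A flow is *balanced* if it is constant on each route and zero on the idle paths. The first lemma shows that the number of paths in a route multiplies its step length.

**LEMMA 1:**
Suppose that at every balanced flow the paths of a route $R$ have a common cost $C_R$, and that every idle path costs more than every route of its O-D pair. Then $T_\rho$ preserves balanced flows. If $R$ has $M_R$ paths and total flow $x_R$, its new flow is
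$$x_R'=[x_R-\rho M_R(C_R-\lambda)]_+, \tag{2}$$
where $\lambda$ depends on the O-D pair and lies between its smallest and largest route costs. If a pair with demand $D$ has just two routes $Y,\bar Y$, each with $2M$ paths, then the flow $y$ on $Y$ becomes
$$y'=Pr_{[0,D]}\big(y-\rho M(C_Y-C_{\bar Y})\big). \tag{3}$$

**Proof:** Projection on a simplex gives $F_p'=[F_p-\rho(C_p-\lambda)]_+$, with $\lambda$ chosen to meet the demand. If $\lambda$ were above all route costs, the total flow would increase. If it were below all of them, the total would decrease. So $\lambda$ lies in the stated range, and the idle paths remain empty. Summing over a route gives (2), and (3) is the case of two routes. Q.E.D.

The next result serves as a comparison. It is the standard estimate for the Frank–Wolfe method [8] with inexact subproblems [9], and we claim no novelty for it.

**THEOREM 1:**
Suppose the costs are separable and $0\le c_e'\le L$. For every $\rho>0$, scheme (1) with $\theta_k=2/(k+2)$ satisfies
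$$\operatorname{gap}(F_k)\le\frac{2\operatorname{gap}(F_0)}{(k+1)(k+2)}+\frac{2Ln\bar d^{\,2}}{k+2}+\frac{\bar d^{\,2}}{\rho}.$$

**Proof:** Let $F^*$ be an equilibrium. The point $Y=T_\rho(F)$ minimizes $C(F)^tY+\|Y-F\|^2/(2\rho)$ over $K$, so
$$C(F)^t(Y-F^*)\le\|F^*-F\|^2/(2\rho)\le\bar d^{\,2}/\rho.$$
Convexity gives $C(F)^t(F^*-F)\le-\operatorname{gap}(F)$. The link flows of $F$ and $Y$ differ by at most $\bar d$ on each link. Hence
$$\operatorname{gap}((1-\theta)F+\theta Y)\le(1-\theta)\operatorname{gap}(F)+\theta\bar d^{\,2}/\rho+\theta^2Ln\bar d^{\,2}/2.$$
With $e_k=\operatorname{gap}(F_k)-\bar d^{\,2}/\rho$, we obtain
$$(k+1)(k+2)e_k\le k(k+1)e_{k-1}+2Ln\bar d^{\,2}.$$
Summing over $k$ proves the bound. Q.E.D.

## 3 A lower bound for separable costs

We first define a convex function of the route flows and analyze the iteration (2)–(3) on it. We then build a network that has this function as its objective.

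The construction works as follows. One O-D pair has routes that can only be filled in order, from the one with the most paths to the one with the fewest. Filling certain routes starts a cascade of small adjustments in other O-D pairs, which we call a fuse. Following the cascade takes exponentially many steps. A step that ignores it causes a large overshoot, and correcting the overshoot empties the routes that were filled earlier.

### 3.1 A model problem

Fix $r\ge1$ and put
$$m=3r,\qquad d=\sum_{j=0}^m10(j+1)\ge100,\qquad D=5d.$$

Fix continuously differentiable functions $\sigma$ and $h$ that vanish on $(-\infty,0]$ and have derivatives in $[0,1]$. We require $\sigma=1$ on $[2,\infty)$ and $h(t)\ge t-1$. They can be taken piecewise quadratic. Let $\Sigma$ and $\mathcal H$ be their integrals from $0$.

**Variables.** The *main* O-D pair has demand $d$ and route flows $x_0,\dots,x_m,x_*$. Every other pair is a *switch*. A switch has demand $D$ and two routes $Y,\bar Y$, and we name it by its flow $y$ on $Y$.

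The switches form $r$ *fuses*, numbered $q=0,\dots,r-1$. Each fuse has levels $\ell=1,\dots,r$, and level $\ell$ consists of three switches $\alpha_\ell,\beta_\ell,\gamma_\ell$. The *predecessor* of $\beta_\ell$ is $\alpha_\ell$, and that of $\gamma_\ell$ is $\beta_\ell$.

Each variable $u$ has a unit $\delta_u$. The main flows have unit $1$. The $i$th switch of a fuse, in the order $\alpha_1,\beta_1,\gamma_1,\alpha_2,\dots$, has unit $100^{-i}/d$. Let $\delta$ be the smallest unit. We call a variable

* *low* if $u\le\delta_u$,
* *up* if $u\ge5\delta_u$,
* *high* if $u\ge9\delta_u$.

**Couplings.** A *sensor* from a variable $u$ to a switch $y$, with weight $\kappa$ and threshold $b$, is the convex function
$$|\kappa|\,\delta_y\delta_u\,\Sigma\Big(\frac{u-\operatorname{sgn}(\kappa)\,y}{\delta_u}-b\Big). \tag{4}$$
Its *reading* $S\in[0,1]$ is the value of $\sigma$ at the same argument. Its derivatives with respect to $y$ and $u$ are $-\kappa\delta_yS$ and $|\kappa|\delta_yS$. We use the following sensors.

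1. Each switch of level 1 of fuse $q$ has an *input sensor* from $x_{3q+2}$, with weight $2$ and threshold $2$.
2. Each switch of level $\ell+1$ has input sensors from $\alpha_\ell,\beta_\ell,\gamma_\ell$, with weights $2,-2,2$ and threshold $2$.
3. Each $\beta_\ell$ and each $\gamma_\ell$ has a sensor from its predecessor, with weight $4$ and threshold $6$.

In every case $\delta_y\le\delta_u/100$.

**Objective.** Put $e_y=1$ if $y$ is the first switch of its level, and $e_y=5$ otherwise. Define
$$\Phi=\frac12\sum_{j=0}^m\big(x_j-10(j+1)\big)^2+\sum_{y}\big[e_y\delta_yy+\mathcal H(y-x_*-d)\big]+\sum\text{sensors}+\frac12\sum_u\epsilon_uu^2. \tag{5}$$
The last sum runs over all variables, and its coefficients are arbitrary numbers in $[0,d^{-2}]$. Write $C_j$, $C_*$ and $g_y$ for the derivatives of $\Phi$ with respect to $x_j$, $x_*$ and $y$. Let $\Gamma\ge1$ bound every $|g_y|$ and every difference among $C_0,\dots,C_m,C_*$ on the feasible set. We can take $\Gamma$ polynomial in $r$ and independent of the $\epsilon_u$.

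**Speeds.** List the main flows and the fuse levels in the order
$$x_0,\ x_1,\ x_2,\ \text{levels }1,\dots,r\text{ of fuse }0,\ x_3,\ x_4,\ x_5,\ \text{levels }1,\dots,r\text{ of fuse }1,\ \dots,\ x_m,\ x_*.$$
Give the items of this list the *speeds* $1,H,H^2,\dots$, where $H$ is the least power of two with
$$H\ge 2^{r+1}D\Gamma/\delta^2.$$
The list has $O(r^2)$ items and $\log H=O(r)$.

The model iteration applies (2) to the main flows, and (3) with $C_Y-C_{\bar Y}=g_y$ to the switches. It uses the speeds as the numbers $M_R$ and $M$. It starts with $x_*=d$ and all other variables equal to zero.

Fix any step lengths. In this section *time* $k$ refers to the $k$th iterate, and *step* $k$ leads from time $k$ to time $k+1$. We consider only times $0,\dots,2^r$.

A step is *long* for an item of speed $M$ if $\rho_kM\ge2D/\delta$. A *lift* of a variable is a step that increases it by at least $2^{-r}\delta$.

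**LEMMA 2:**

(a) A step that changes a variable by at least $2^{-r}\delta$ is long for every faster item.

(b) If $u=0$ at time $t$ and $u$ is not low at a later time $t'$, then some step $s\in[t,t')$ is a lift of $u$, and $u$ is low at all times in $[t,s]$.

**Proof:** A variable of speed $M$ changes by at most $\rho_kM\Gamma$. In (a) we therefore have $\rho_kMH\ge 2^{-r}\delta H/\Gamma\ge2D/\delta$. For (b), consider the first time after $t$ at which $u$ is not low. By then $u$ has increased by more than $\delta$ in at most $2^r$ steps. Q.E.D.

### 3.2 The fuses

Level 1 of fuse $q$ is *off* if $x_{3q+2}$ is low, and *on* if $x_{3q+2}$ is up. Level $\ell+1$ is

* *off* if $\gamma_\ell$ is low, and either $\alpha_\ell$ is low or $\beta_\ell$ is up;
* *on* if $\alpha_\ell$ is up, and either $\beta_\ell$ is low or $\gamma_\ell$ is up.

A level may be neither off nor on.

**LEMMA 3:**
Let $y$ be a switch.

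(a) If its level is off, then $g_y\ge\delta_y$.

(b) If it has a predecessor that is not up, then $g_y\ge\delta_y$.

(c) If its level is on, $y$ is not high, and its predecessor (if any) is high, then $g_y\le-\delta_y/2$.

**Proof:** Differentiating (5) gives
$$g_y=\delta_y\Big(e_y-\sum_{\text{sensors into }y}\kappa S\Big)+E.$$
Here $E\ge0$ collects $h(y-x_*-d)$, $\epsilon_yy$ and the derivatives of the sensors leaving $y$. Those sensors have total absolute weight at most $10$, so they contribute at most $\delta_y/10$. If $y$ is not high, then $h(y-x_*-d)=0$ and $\epsilon_yy\le\delta_y/10$, so $E\le\delta_y/2$.

Let $I$ be the sum of $\kappa S$ over the input sensors of $y$. Always $I\le4$.

(a) For every $y\ge0$, an input sensor of positive weight reads $0$ when its source is low. One of negative weight reads $1$ when its source is up. So $I\le0$ when the level is off. The predecessor's sensor contributes at most $4$, and the bracket is at least $1$.

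(b) The predecessor's sensor reads $0$, so the bracket is at least $5-4=1$.

(c) For every source $u$ we have $y/\delta_u\le0.09$. Each input sensor therefore reads $0$ when its source is low and $1$ when its source is up, which gives $I\ge2$. The predecessor's sensor, if present, reads $1$. The bracket is at most $-1$. Q.E.D.

A step that is long for $y$ sends it to $0$ if $g_y\ge\delta_y$, and to $D$ if $g_y\le-\delta_y/2$. We say that a fuse *overflows* at a given time if one of its switches equals $D$.

**Proposition 1:**
Suppose steps $s<t$ are both long for level $\ell$ of a fuse, and that this level is off at time $s$ and on at time $t$. If the fuse does not overflow at any time in $(s,t+1]$, then
$$t-s+1\ge2^{r-\ell+1}.$$

**Proof:** We use downward induction on $\ell$. The case $\ell=r$ is immediate, so let $\ell<r$.

By Lemma 3(a), the switches $\alpha_\ell,\beta_\ell,\gamma_\ell$ are zero at time $s+1$. They are all high at time $t$. Otherwise Lemma 3(c) would apply to the first one that is not high, and the fuse would overflow at time $t+1$.

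By Lemma 2(b), $\gamma_\ell$ has a lift $t_\gamma\in(s,t)$ and is low throughout $(s,t_\gamma]$. A lift requires a negative derivative, so Lemma 3(b) shows that $\beta_\ell$ is up at time $t_\gamma$. Hence $\beta_\ell$ has a lift $t_\beta\in(s,t_\gamma)$ at which it is low. At that time $\alpha_\ell$ is up. Hence $\alpha_\ell$ has a lift $t_\alpha\in(s,t_\beta)$ at which it is low.

The state of level $\ell+1$ at these times is as follows.

| Time | Level $\ell$ | Level $\ell+1$ |
|---|---|---|
| $t_\alpha$ | $\alpha_\ell$ and $\gamma_\ell$ low | off |
| $t_\beta$ | $\alpha_\ell$ up, $\beta_\ell$ low | on |
| $t_\gamma$ | $\beta_\ell$ up, $\gamma_\ell$ low | off |
| $t$ | $\alpha_\ell$ and $\gamma_\ell$ up | on |

All four steps are long for level $\ell+1$: the first three by Lemma 2(a), and the last by hypothesis. The induction hypothesis applies to the disjoint intervals $[t_\alpha,t_\beta]$ and $[t_\gamma,t]$. Each therefore contains at least $2^{r-\ell}$ steps. Q.E.D.

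### 3.3 The main routes

**LEMMA 4:**

(a) If step $k$ is a lift of $x_j$, then at time $k$ every $x_i$ with $j<i\le m$ is up, and every switch is below $4d$.

(b) If some switch is at least $4d$ at time $k$, and step $k$ is long for $x_i$ with $i\le m$, then $x_i=0$ at time $k+1$.

**Proof:** From (5),
$$0\le C_j-\big(x_j-10(j+1)\big)\le1. \tag{6}$$
In particular $C_j\ge-d$. If some switch is at least $4d$, then for every $j$,
$$C_*\le1-h(2d)\le2-2d\le C_j-2. \tag{7}$$
No main flow can exceed $d$. So (2) gives $\lambda<C_R+1$ whenever the step is long for the main route $R$.

(a) Since $x_j$ increases, $\lambda>C_j$. The step is long for every faster route $R$, so $C_R>C_j-1$. If some $x_i$ with $i>j$ were not up, (6) would give $C_i\le6-10(j+2)\le C_j-4$. If some switch were at least $4d$, (7) would give $C_*\le C_j-2$. Both are impossible.

(b) The step is also long for $x_*$, so $\lambda<C_*+1\le C_i-1$. Since $\rho_kM_i>d$, equation (2) gives zero. Q.E.D.

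**Proposition 2:**
For every sequence of step lengths, $x_0\le1$ at all times $0,\dots,2^r$.

**Proof:** We prove the following claim for $q=r,r-1,\dots,0$.

*Suppose $x_{3q},\dots,x_m$ are all zero at time $t$, and $x_{3q}$ is not low at time $t'$, where $t\le t'\le2^r$. Then $t'-t\ge2^{r-q}$, with strict inequality if $q<r$.*

The case $q=0$, $t=0$ gives the proposition. The case $q=r$ is immediate, so let $q<r$.

By Lemma 2(b), $x_{3q}$ has a lift $t_0\in[t,t')$. By Lemma 4(a), $x_{3q+1}$ is up at time $t_0$, so it has a lift $t_1\in[t,t_0)$. In the same way $x_{3q+2}$ is up at time $t_1$, so it has a lift $t_2\in[t,t_1)$ at which it is low. Finally, $x_{3q+3}$ is up at time $t_2$. The induction hypothesis gives
$$t_2-t\ge2^{r-q-1}. \tag{8}$$

Steps $t_2$ and $t_1$ are long for level 1 of fuse $q$. This level is off at time $t_2$ and on at time $t_1$. Since $t_1-t_2+1\le t_0<2^r$, Proposition 1 shows that some switch $y$ of this fuse equals $5d$ at a time in $(t_2,t_1+1]$.

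By Lemma 4(a), $y<4d$ at time $t_0$, and $t_0\ge t_1+1$. Consider the steps from the overflow until $y$ first falls below $4d$. One of them, say $s\in(t_2,t_0)$, starts with $y\ge4d$ and lowers $y$ by at least $2^{-r}d$.

By Lemma 2(a), step $s$ is long for $x_{3q+3},\dots,x_m$. By Lemma 4(b), all of these flows are zero at time $s+1$. But $x_{3q+3}$ is up at time $t_0$, again by Lemma 4(a). A second use of the induction hypothesis gives
$$t_0-(s+1)\ge2^{r-q-1}. \tag{9}$$
Adding (8) and (9) yields $t'-t>t_0-t\ge2^{r-q}$. Q.E.D.

### 3.4 Realization in a transportation network

Each coupling in (5) will be a link shared by two routes. Shared links create additional paths, which we make idle by means of constant costs.

**Proposition 3:**
There is an acyclic network with $n=O(r^5)$ links and nonnegative, separable, continuously differentiable costs with the following properties.

1. The derivatives satisfy $\mu\le c_e'\le2$, where $\mu=1/(nd^2)$. The costs of feasible flows are bounded by a polynomial in $r$.
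2. The hypotheses of Lemma 1 hold. A main route of speed $M$ has $M$ paths, and each route of a switch of speed $M$ has $2M$ paths.
3. On balanced flows, $B-\Phi$ is constant for some choice of the coefficients $\epsilon_u\in[0,d^{-2}]$.

**Proof:**

*Shared links.* Consider a sensor from $u$ to $y$, and let $U$ be the route that carries $u$.

* If $\kappa<0$, let $U$ and $Y$ share a link with cost $|\kappa|\delta_y\sigma(f/\delta_u-b)$ at flow $f$.
* If $\kappa>0$, let $U$ and $\bar Y$ share a link with cost $\kappa\delta_y\sigma((f-D)/\delta_u-b)$.

In both cases the integral of the cost is (4).

For every switch, let the route $*$ and $\bar Y$ share a link with cost $4d-h(4d-f)$. Its flow is $f=x_*+D-y$, so the integral of its cost is $\mathcal H(y-x_*-d)$ plus an affine function.

Whenever a route $U$ shares one of these links with one route of the switch $y$, let it also share a *companion* link, of cost zero, with the other route of $y$. There are $O(r^2)$ shared links. Any two routes share at most one, and two routes of the same O-D pair share none.

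*Layout.* Number the O-D pairs $w=1,\dots,W$, and let $Q$ be the number of routes. Represent each route $R$ of pair $w$ by a line $\eta=w\xi+b_R$ in the $(\xi,\eta)$ plane. Choose the integers $b_R\in[0,Q^2]$ successively, so that the lines are distinct and no three meet in a point. This is possible because each choice excludes at most $Q^2$ values.

Place each shared link at the crossing of its two lines. Give each line an initial node at $\xi=-Q^2-1$ and a final node at $\xi=Q^2+1$. Along each line, join the initial node, the shared links and the final node from left to right by links called *connectors*. Crossings have rational abscissas with denominators less than $W$, so every connector has horizontal length at least $W^{-2}$.

Join the origin of pair $w$ to the initial node of each of its routes by an *entry link* followed by a chain of pairs of parallel links. A chain of $i$ pairs gives the route $2^i$ paths, and we choose $i$ as property 2 requires. Join the final node to the destination by an *exit link*.

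There are $O(r^2)$ chains, each of length $O(r^3)$, so $n=O(r^5)$. The network is acyclic. A path is idle if it does not follow a single line. Every idle path uses a connector that belongs to another O-D pair.

*The objective.* Give the entry link of main route $j$ the cost $f-10(j+1)$. Then add $\mu f$ to the cost of every link in the network. This adds $\frac\mu2\sum_ef_e^2$ to $B$.

At a balanced flow, a shared link and its companion carry $u+y$ and $u+D-y$. The products $uy$ cancel in the sum of their squares. Every other link flow depends on one variable only. The addition to $B$ is therefore $\frac12\sum_u\epsilon_uu^2$ plus an affine function, with $0\le\epsilon_u\le\mu n=d^{-2}$.

Now add constants to the entry links so that the linear terms of $B$ agree with those of $\Phi$. This gives property 3. By symmetry, the paths of a route have equal costs at balanced flows. The costs defined so far are bounded, on every path and at every feasible flow, by a number $P$ that is polynomial in $r$.

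*Idle paths.* Put $\Lambda=3PW^2$ and $\pi_w(\xi,\eta)=\Lambda(2w\eta-w^2\xi)$. Add the constant cost $\Lambda v^2\Delta$ to each connector of slope $v$ and horizontal length $\Delta$. This constant exceeds the increase of $\pi_w$ along the connector by exactly $\Lambda(v-w)^2\Delta$.

For each route of pair $w$, add $Z+\pi_w(\text{initial node})$ to its entry link and $Z-\pi_w(\text{final node})$ to its exit link. Here $Z$ is a common constant, polynomial in $r$, that makes all costs nonnegative.

The added constants on any path of pair $w$ sum to
$$2Z+\Lambda\sum_{\text{connectors}}(v-w)^2\Delta.$$
This equals $2Z$ on every route and is at least $2Z+3P$ on every idle path. So property 2 holds, and property 3 is unaffected. Property 1 follows from the formulas for the costs. Q.E.D.

**THEOREM 2:**
For every $r\ge1$ there is a network with $n=O(r^5)$ links and separable costs satisfying $0<\mu\le c_e'\le2$, in which $1/\mu$, the demands and the costs of feasible flows are bounded by a polynomial in $r$. It has a starting flow $F_0$ with the following properties.

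(a) For every sequence of step lengths in the path flow projection algorithm, every convex combination $F$ of $F_0,\dots,F_{2^r}$ has $\operatorname{gap}(F)>1$.

(b) For every $\rho\le1/(nN)$ and all weights, the iterates of scheme (1) have $\operatorname{gap}(F_k)>1$ for $k\le2^r$.

(c) Scheme (1) with $\rho=2\bar d^{\,2}$ and $\theta_k=2/(k+2)$ reaches $\operatorname{gap}\le1$ in a number of iterations polynomial in $r$. So does the link flow projection algorithm with $\rho=1/2$.

**Proof:** Use the network of Proposition 3. Let $F_0$ be the balanced flow with $x_*=d$ and all other variables zero. Differences of route costs within an O-D pair are directional derivatives of $B$ along balanced flows, and hence of $\Phi$. By Lemma 1, the algorithm performs the model iteration.

Every term of (5) is nonnegative, so $x_0\le1$ implies $\Phi\ge81/2$. At the feasible point with $x_j=10(j+1)$ and all other variables zero, the sensors contribute at most $0.06$. The last sum in (5) contributes at most $1/2$, and the other terms vanish. Thus every balanced flow with $x_0\le1$ has gap greater than $1$.

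(a) This follows from Proposition 2, since the balanced flows with $x_0\le1$ form a convex set.

(b) The route carrying $x_0$ has one path, so each iteration increases $x_0$ by at most $\rho\Gamma$. Since $N\ge H\ge2^r\Gamma$, we have $x_0\le1$ for $k\le2^r$.

(c) The first statement follows from Theorem 1. For the second, the map $f\mapsto f-c(f)/2$ is a contraction with factor $1-\mu/2$, and projection is nonexpansive. Q.E.D.

**Remarks:**

1. These costs are strongly-f-monotone with $a=1/2$, so the range in (b) is exactly the range $\rho\le2a/(nN)$ obtained from [12]. Within that range, scheme (1) is slow. Part (a) shows that long steps without averaging inside the iteration are also slow. Part (c) uses long steps and inside averaging together.

2. Part (a) covers the averages of Baillon and Bruck. It also covers every rule for choosing $\rho_k$, including exact search along the projection arc, Armijo and Barzilai–Borwein rules, and randomized rules.

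3. The flow $F_0$ uses one route for each O-D pair and divides the demand equally among its paths. The theorem does not cover implementations that generate paths one at a time, or that choose a separate step length for each O-D pair.

## 4 A sharp lower bound for asymmetric costs

In Theorem 2 the number of iterations is far smaller than $N$. With asymmetric costs we can recover the full factor $N$.

**The network.** Fix $r\ge1$ and put
$$\nu=\frac1{16(r+1)},\qquad\omega=\nu+i\in\mathbb C,\qquad d_j=(1+40/\nu)^j\quad(0\le j\le r).$$
Take nodes $v_0,\dots,v_{r+1}$, with two parallel links of cost zero from $v_{j+1}$ to $v_j$. For each $j=0,\dots,r$, introduce two O-D pairs with demand $2d_j$ and destination $v_0$. Each has its own origin, joined to $v_{j+1}$ by two parallel links labelled $+$ and $-$. Each of these links defines a route with $2^{j+1}$ paths. Thus
$$n=6(r+1),\qquad N=8(2^{r+1}-1)<2^{r+4}.$$

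Write the flows on the links $\pm$ of the first pair as $d_j\pm\operatorname{Re}z_j$, and those of the second as $d_j\pm\operatorname{Im}z_j$. The complex number $z_j$ ranges over the square $K_j$ with center $0$ and side $2d_j$.

**The costs.** Fix a continuously differentiable function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/4]$, $\chi=0$ on $[1/2,\infty)$ and $|\chi'|\le5$. Define
$$A_j(z)=\prod_{l>j}\chi(|z_l|/d_l)^2,\qquad\phi_j(z)=\omega A_j(z)z_j.$$
The links $\pm$ of the two pairs cost $Z\pm\frac12\operatorname{Re}\phi_j$ and $Z\pm\frac12\operatorname{Im}\phi_j$, where the constant $Z$ makes all costs nonnegative.

By (3), the path flow projection algorithm acts on balanced flows by
$$z_j'=Pr_{K_j}\big((1-s_j\omega)z_j\big),\qquad s_j=\rho\,2^jA_j(z). \tag{11}$$
The feasible link flows form a product of intervals. The link flow projection algorithm therefore has the same form, with $s_j=\rho A_j(z)/2$.

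**LEMMA 5:**
The link costs are strongly-f-monotone with constant $a=\nu/4$.

**Proof:** Regard $\phi$ as a real map with Jacobian $J$. For a vector $v=(v_j)$, put $p_j=\sqrt{A_j}\,|v_j|$. For $l>j$, the gradient of $A_j$ with respect to $z_l$ has norm at most $10\sqrt{A_jA_l}/d_l$. Also $|\omega z_j|\le2d_j$. Therefore
$$|(Jv)_j-\omega A_jv_j|\le\sqrt{A_j}\,e_j,\qquad e_j=20\sum_{l>j}\frac{d_j}{d_l}\,p_l.$$
Summing the geometric series gives $\|e\|\le\frac\nu2\|p\|$. Hence
$$v^tJv\ge\nu\|p\|^2-p^te\ge\frac\nu2\|p\|^2,\qquad\|Jv\|\le|\omega|\|p\|+\|e\|\le2\|p\|.$$
Thus $v^tJv\ge\frac\nu8\|Jv\|^2$. Integrating along a segment and using Jensen's inequality shows that $\phi$ is strongly-f-monotone with constant $\nu/8$.

For differences between two feasible flows, $\Delta c^t\Delta f=\Delta\phi^t\Delta z$ and $\|\Delta c\|^2=\frac12\|\Delta\phi\|^2$. This gives $a=\nu/4$. Q.E.D.

The next lemma uses a weighted sum of logarithms, in the spirit of the potential theoretic bounds for linear iterations [15]. The factors $A_j$ make it survive projection: $z_j$ can move only when every $z_l$ with $l>j$ has room to double.

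**LEMMA 6:**
Let $\psi_j=\ln\min\{1,|z_j|/d_j\}$ and $\Psi=\sum_j2^{-j}\psi_j$, and suppose that no $z_j$ is zero. For every $\rho>0$, step (11) keeps every $z_j$ nonzero and decreases $\Psi$ by at most $2^{-r-2}$.

**Proof:** If the projection in (11) moves its argument, then $|z_j'|\ge d_j$. So in all cases
$$\psi_j'\ge\min\{0,\ \psi_j+\ln|1-s_j\omega|\}.$$
We have $|1-s\omega|^2=(1-s\nu)^2+s^2>0$. Consequently $\ln|1-s\omega|\ge-2\nu s$ for $0\le s<2$, and $\ln|1-s\omega|\ge\ln2$ for $s\ge2$.

Since $A_{j+1}\ge A_j$, we have $s_{j+1}\ge2s_j$. Let $l$ be the least index with $s_l\ge2$, and put $l=r+1$ if there is none. The terms of $\Psi$ with $j\ge l$ do not decrease. For $j<l$ we have $s_j\le2^{j+2-l}$, so these terms together decrease by at most
$$\sum_{j<l}2^{-j}\cdot2\nu\cdot2^{j+2-l}\le8\nu(r+1)2^{-l}=2^{-l-1}.$$

If $l=r+1$, this is the stated bound. If $l\le r$ and some term decreases, then $A_j>0$ for some $j<l$. Hence $|z_l|<d_l/2$, and term $l$ increases by at least $2^{-l}\ln2>2^{-l-1}$. In this case $\Psi$ does not decrease at all. Q.E.D.

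**THEOREM 3:**
The network above has $N=2^{\Theta(n)}$ paths, demands at most $2^{O(n\log n)}$, and strongly-f-monotone link costs with $1/a=O(n)$. Start from the balanced flow with $z_j=d_j$ for all $j$. Measure error by the distance from the link flow to the set of equilibrium link flows, and let $0<\epsilon<1$.

(a) For every sequence of step lengths, the error of the path flow projection algorithm after $k$ iterations is at least $e^{-4k/N}$.

(b) The link flow projection algorithm with $\rho=a$ reaches error $\epsilon$ in $O\big(n^2(n\log n+\log(1/\epsilon))\big)$ iterations.

(c) The path flow projection algorithm with $\rho=a/(nN)$ reaches error $\epsilon$ in $O\big(Nn^3(n\log n+\log(1/\epsilon))\big)$ iterations.

**Proof:** In (b) and (c) we have $0\le s_j\le\nu/8$, so $|1-s_j\omega|^2\le1-\nu s_j$. Thus no $|z_j|$ increases. Whenever $A_j=1$ we have $s_j\ge s_*$, where $s_*=\nu/8$ in (b) and $s_*=\nu/(4nN)$ in (c). In that case $|z_j|$ shrinks by a factor of at most $1-\nu s_*/2$.

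Always $A_r=1$. Once $A_j=1$, a further $O(1/(\nu s_*))$ iterations give $|z_j|\le d_j/4$, and hence $A_{j-1}=1$. So from any starting point, all the $A_j$ equal $1$ after $O(r/(\nu s_*))$ iterations. From then on $z$ converges geometrically to zero.

Equilibria are the fixed points of the link flow iteration. They are therefore exactly the flows with $z=0$, and the error is $\sqrt2\,\|z\|$. Since $\ln d_r=O(n\log n)$, parts (b) and (c) follow.

For (a), initially $\Psi=0$. Every term of $\Psi$ is nonpositive, so Lemma 6 gives
$$\ln|z_0|\ge\psi_0\ge\Psi\ge-k\,2^{-r-2}\ge-4k/N$$
after $k$ iterations. Q.E.D.

**Remark:**
On this network, the short constant step obtained from [12] is within a factor polynomial in $n$ of the best possible sequence of steps. Unlike Theorem 2(a), Theorem 3(a) concerns the iterates themselves and not their averages.

## 5 Conclusions and open questions

For Euclidean projection on the full path set with a common step length, no choice of steps removes the dependence on the number of paths in the worst case. For asymmetric costs, with exponentially large demands, the unaveraged algorithm can need a number of iterations proportional to $N$. For separable, strongly monotone costs with polynomially bounded data, it can need $2^{\Omega(n^{1/5})}$ iterations, even when its iterates are averaged afterwards. On those same separable problems, averaging inside the iteration with a long step needs only polynomially many.

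Three questions remain open.

*For separable costs, can the lower bound be raised to a fixed power of $N$, and does a superpolynomial bound hold when the costs are affine?*

*Does a comparable bound hold for a single O-D pair, or for implementations that generate paths one at a time?*

*For asymmetric, strongly-f-monotone costs, can scheme (1) with a long step always reach a fixed accuracy in a number of iterations that does not depend on $N$?*
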